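# An Optimal, Sparsity-Preserving Factorization for Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank approximation of a sparse matrix usually starts with a choice between accuracy and sparsity. The truncated SVD is optimal but dense. The Spectrum-Revealing LU (SRLU) factorization of Anderson and Gu is often sparse, but its error bound loses a polynomial factor. We show that matrices with small separators require no such choice. At every rank $k$, an $n\times n$ tridiagonal matrix has a **best** rank-$k$ approximation in the spectral norm whose two factors have $O(n\log n)$ nonzeros. For planar sparsity patterns, $O(n^{3/2})$ nonzeros suffice. The factorization is spectrum-revealing, one factor is orthonormal, and no spectral gap is assumed. Both counts are sharp in the worst case, even among factorizations allowed any prescribed loss of accuracy. With a polylogarithmic factor more nonzeros, all singular values of both the approximation and the residual are correct to within a factor $1+\epsilon$.

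## 1 Introduction

A low-rank approximation compresses a sparse matrix only if its factors are also sparse. Singular vectors rarely are, which is a principal reason to approximate by Gaussian elimination. Anderson & Gu (2017) prove that their rank-$k$ SRLU factorization of $A\in\mathbb R^{m\times n}$ has error $O(fk\sqrt{mn})\,\sigma_{k+1}(A)$, where $f>1$ is a pivoting tolerance. They support its sparsity by experiment. On the matrix `mhd1280a` they report 184K nonzeros for SRLU and 3.3M for the SVD. Curiously, the *complete* LU factorization of that matrix needs only 129K.

This work asks how sparse a spectrum-revealing factorization can be, and how much accuracy that sparsity costs. For tridiagonal and planar matrices, the best possible worst-case order of sparsity costs no accuracy in the spectral norm. Our main construction, the **Nested Inertia Factorization** (NIF), has the form

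$$
A\approx XY^T,\qquad Y^TY=I_k,\qquad X=AY,\qquad \|A-XY^T\|_2=\sigma_{k+1}(A).
$$

Table 1 compares it with the alternatives. Its last line also shows that the excess of truncated over complete LU can be unavoidable: the matrices behind it have complete LU factorizations with no fill.

**Table 1.** Worst-case nonzeros in both factors, over $n\times n$ matrices and all ranks.

| Factorization | Error$/\sigma_{k+1}$ | Tridiagonal | Planar |
|---|---|---|---|
| Truncated SVD | $1$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| NIF | $1$ | $O(n\log n)$ | $O(n^{3/2})$ |
| Any $XY^T$, including SRLU | any prescribed $q$ | $\Omega(n\log n)$ | $\Omega(n^{3/2})$ |

### 1.1 Background on Cluster Trees

A *cluster tree* for $A$ is a rooted binary tree in which each node $v$ carries a set of rows $I_v$ and a set of columns $J_v$, possibly empty. The root carries all rows and columns, and the two children of a node partition both of its sets. Define the *coupling rank*

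$$
r_v=\operatorname{rank}A(I_v,J_v^c)+\operatorname{rank}A(I_v^c,J_v)
$$

and the *weighted height*

$$
h=\max_{v\text{ a leaf}}|J_v|+\sum_{\ell\ge1}\ \max_{v\text{ at depth }\ell}r_v .
$$

Such trees underlie nested dissection (Lipton et al., 1979) and hierarchically semiseparable solvers (Chandrasekaran et al., 2006). Small separators give small $h$, but $A$ itself need not be sparse.

A vector is *supported in $v$* if it vanishes outside $I_v$ or $J_v$, according to whether it is indexed by rows or columns. Throughout, $1\le k\le\operatorname{rank}A$, singular values beyond the rank are zero, and $\operatorname{nnz}$ counts nonzeros.

## 2 Previous Work

### 2.1 Low-Rank Approximation with Sparse Factors

Sparse factors have been obtained by sparsifying singular vectors (Zhang et al., 2002), by pivoted Gram–Schmidt (Berry et al., 2005), and by truncated LU with tournament pivoting (Grigori et al., 2018). These methods do not attain the optimal error in general. CUR decompositions reach a factor $1+\epsilon$ in the Frobenius norm (Boutsidis & Woodruff, 2017), but their middle factor is generally dense and at least $k\times k$. Our bounds do not grow with $k$.

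### 2.2 Measuring Quality

We use the standard proposed by Anderson and Gu, applied to an arbitrary pair of factors.

**Definition 1.** A factorization $XY^T$ with $k$ columns in each factor is **spectrum-revealing** if

$$
\|A-XY^T\|_2\le q_1\sigma_{k+1}(A),\qquad \sigma_j(XY^T)\ge\sigma_j(A)/q_2\quad(1\le j\le k),
$$

with $q_1,q_2$ bounded by low-degree polynomials in $k,m,n$.

Damle et al. (2024) additionally require the residual to reproduce the trailing singular values. They show that LU with local maximum volume pivoting meets both requirements with the factor $1+5k\sqrt{mn}$.

### 2.3 Best Approximations Other Than the SVD

Best approximations in the spectral norm are usually far from unique (Karlovitz, 1976). Van der Veen (1996) constructs approximations of minimal rank and error at most $\lambda$ from an indefinite factorization of $AA^T-\lambda^2I$. Our use of inertia is that idea. Floater et al. (2021) characterize the optimal subspaces and suggest searching among them for useful structure. For totally positive kernels, Melkman & Micchelli (1978) found optimal spline spaces.

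The new point here is that small separators alone guarantee an optimal subspace with a sparse orthonormal basis, and that the resulting counts are sharp.

## 3 Main Contribution: The Nested Inertia Factorization (NIF)

NIF has two ingredients. A sweep up the cluster tree gives optimal error and sparsity. A preliminary row selection keeps the smallest singular values of the approximation from collapsing.

### 3.1 Nested Positive Subspaces

Put $\lambda=\sigma_{k+1}(A)$ and $M=A^TA-\lambda^2I$. Assume for now that $\sigma_k(A)>\lambda$, so that $M$ has exactly $k$ positive eigenvalues. Call a subspace *positive* if $x^TMx>0$ for all its nonzero vectors.

If $\mathcal P$ is any positive subspace of dimension $k$, then $M\mathcal P$ is an optimal row space. Eigenvectors change when two clusters are joined, but a positive subspace stays positive and needs only to be extended. We therefore build $\mathcal P$ from the leaves upward.

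Call $x\in\mathbb R^n$ **interior** to $v$ if

$$
x,\qquad Ax,\qquad A^TAx,\qquad AA^TAx
$$

are all supported in $v$. Vectors interior to disjoint clusters are $M$-orthogonal. Joining two clusters creates only a few new interior directions, so only a few basis vectors need large support. The resulting basis has the support pattern of the wavelet-like bases of Alpert et al. (1993).

### 3.2 Row Selection

For $\lambda>0$, choose a set $\Gamma$ of independent rows such that no single insertion or deletion increases

$$
\det(A_\Gamma A_\Gamma^T)\,/\,\tau^{|\Gamma|},\qquad \tau=\lambda^2/m. \tag{1}
$$

The empty determinant is $1$, and a global maximizer is one valid choice. This is a thresholded maximum volume rule, in the spirit of Schork & Gondzio (2020). For $\lambda=0$, let $\Gamma$ index any row basis. Write $\mathcal V$ for the row space of $A_\Gamma$.

> **Algorithm 1: NIF**
>
> **Inputs:** $A$, a cluster tree, $\lambda$
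>
> 1. Select $\Gamma$ and $\mathcal V$.
> 2. For each node $v$, children first:
>    - Let $\mathcal K_v=\{x\text{ interior to }v:\ Mx\in\mathcal V\}$.
>    - Extend the sum of the children's spaces $\mathcal P_u$ to a maximal positive subspace $\mathcal P_v$ of $\mathcal K_v$. At a leaf, start from $\{0\}$.
>    - Extend the children's orthonormal bases of $M\mathcal P_u$ to an orthonormal basis of $M\mathcal P_v$.
> 3. Return the root's basis $Y$ and $X=AY$.

### 3.3 The Fast NIF

If only the error matters, the row selection can be omitted and the sweep need carry only a few vectors from each node to its parent. A vector is *finished* once it has been placed in an $M$-orthogonal basis.

> **Algorithm 2: Fast NIF**
>
> **Inputs:** $A$, a cluster tree, any tolerance $\lambda\ge0$
>
> For each node $v$, children first:
>
> 1. Let $\mathcal C$ be the sum of the children's carried spaces, or $\mathbb R^{J_v}$ at a leaf.
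> 2. Let $\mathcal K$ consist of the vectors in $\mathcal C$ that are interior to $v$.
> 3. Diagonalize $x^TMx$ on $\mathcal K$ by congruence, giving $\mathcal K=\mathcal K_+\oplus\mathcal K_-\oplus\mathcal K_0$.
> 4. Finish $\mathcal K_+$, $\mathcal K_-$ and $\mathcal N=\mathcal K_0\cap\ker M$. Orthonormalize a basis of $M\mathcal K_+$ against the descendants' columns and append it to $Y$.
> 5. Carry a complement $\mathcal C_v$ of $\mathcal N$ in the space of vectors of $\mathcal C$ that are $M$-orthogonal to $\mathcal K_+\oplus\mathcal K_-$.
>
> Return $Y$ and $X=AY$.

## 4 Theoretical Results for NIF

All proofs appear in the supplementary material.

### 4.1 Analysis for General Cluster Trees

**Theorem 1 (Sparse Best Approximation).** *Let $A$ have a cluster tree of weighted height $h$. There is $Y\in\mathbb R^{n\times k}$ with orthonormal columns such that every row of $Y$ and of $X=AY$ has at most $4h$ nonzeros,*

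$$
\|A-XY^T\|_2=\sigma_{k+1}(A),
$$

*and, for $1\le j\le k$,*

$$
\sigma_j(A)\ \ge\ \sigma_j(XY^T)\ \ge\ \sigma_j(A)\max\left\{\sqrt{1-\frac{\sigma_{k+1}^2(A)}{\sigma_j^2(A)}},\ \frac1{\sqrt{1+mn}}\right\}.
$$

NIF is thus spectrum-revealing with $q_1=1$. The first term of the maximum has the form of Theorem 7 of Anderson and Gu, with their coefficient $O(mnk^2f^2)$ replaced by $1$. The second term covers the case of no spectral gap. A somewhat denser factorization captures the whole spectrum.

**Theorem 2 (Full Spectral Bounds).** *For $0<\epsilon\le1$ there is $Y\in\mathbb R^{n\times k}$ with orthonormal columns such that every row of $Y$ and of $X=AY$ has $O\big(h\log(2n/\epsilon)\log(2/\epsilon)\big)$ nonzeros, and*

$$
\sigma_j(XY^T)\ge\frac{\sigma_j(A)}{1+\epsilon}\quad(j\le k),\qquad
\sigma_j(A-XY^T)\le(1+\epsilon)\,\sigma_{k+j}(A)\quad(j\ge1).
$$

This approximation is within $1+\epsilon$ of optimal in every unitarily invariant norm at once, including the Frobenius norm. Neither theorem involves a condition number or a gap.

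### 4.2 Analysis for Sparse Matrices

Call $A$ *planar* if the bipartite graph joining row $i$ to column $j$ whenever $a_{ij}\ne0$ is planar.

**Theorem 3 (Sparsity Bounds).** *There is a cluster tree with*

1. *$h=O(w\log n)$ if $A$ is $n\times n$ with bandwidth $w\ge1$;*
2. *$h=O(\sqrt{m+n})$ if $A$ is planar;*
3. *$h=O(n^{1-1/d})$ if $A$ has the pattern of a fixed stencil on a cubic grid of $n$ points in fixed dimension $d\ge2$.*

For example, the second-difference matrix has singular vectors with entries proportional to $\sin(ij\pi/(n+1))$. When $n+1$ is prime, its truncated SVD has $2nk$ nonzeros in its singular vectors. NIF attains the same spectral error with $O(n\log n)$ nonzeros for every $k$.

**Theorem 4 (Operation Count).** *Given $\lambda\ge0$, Algorithm 2 returns factors with $\|A-XY^T\|_2\le\lambda$ and at most $12h$ nonzeros per row. The number of columns is the smallest possible, namely $\#\{j:\sigma_j(A)>\lambda\}$. If every row and column of $A$ has $O(1)$ nonzeros, the algorithm uses $O(nh^2)$ arithmetic operations and square roots.*

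For fixed bandwidth this is $O(n\log^2n)$, whatever the rank. The column count also allows $\sigma_{k+1}$ to be located by bisection. These statements assume exact arithmetic, and we make no claim about rounding errors.

## 5 Worst-Case Examples

The examples showing sharpness have the form

$$
A=\begin{pmatrix}B&\theta I\\ \theta I&0\end{pmatrix},\qquad B\in\mathbb R^{k\times k}, \tag{2}
$$

with $\theta$ small. Exchanging the block columns makes $A$ triangular, so a complete LU factorization needs no fill. An accurate rank-$k$ factorization, however, must encode $B^{-1}$.

**Theorem 5 (Tridiagonal Matrices).** *For all $k,q\ge1$ there is a tridiagonal matrix $A$ of order $2k$ with the following property. If $X,Y$ have $k+p$ columns, $p\ge0$, and $\|A-XY^T\|_2\le q\sigma_{k+1}(A)$, then*

$$
\operatorname{nnz}(X)+\operatorname{nnz}(Y)\ \ge\ \frac k{96}\log_2\frac{k}{16(p+1)}.
$$

**Theorem 6 (Planar Matrices).** *Let $q\ge1$ and $k=14w^2$, with $w$ a sufficiently large integer. There is a planar matrix $A$ of order $2k$, with at most four nonzeros per row and column, with the following property. If $X,Y$ have at most $k+w/80$ columns and $\|A-XY^T\|_2\le q\sigma_{k+1}(A)$, then*

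$$
\operatorname{nnz}(X)+\operatorname{nnz}(Y)\ \ge\ w^3/40=\Omega(k^{3/2}).
$$

Both matrices have condition number polynomial in $k$ and $q$. The bounds apply to the factors of SRLU under every pivot order. They concern two explicitly stored factors, and do not cover representations that leave an inverse unformed. The proofs use techniques from the theory of depth-two linear circuits; see Kumar & Volk (2019) for background.

## 6 Conclusion

For tridiagonal and planar matrices, the worst-case size of a low-rank factorization is $\Theta(n\log n)$ and $\Theta(n^{3/2})$, respectively. These orders are the same whether one demands the optimal spectral error or accepts a polynomial loss. Two questions remain: whether a constant $q_2$ is possible with $O(h)$ nonzeros per row, and whether Algorithm 2 has a backward stable implementation of the same cost.

---

# Supplementary Material

## A Inertia and Nested Bases

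Let $n_+(\mathcal K)$ be the number of positive eigenvalues of the form $x^TMx$ restricted to $\mathcal K$. We use the following standard facts.

- Every positive subspace of $\mathcal K$ extends to one of dimension $n_+(\mathcal K)$, and none is larger.
- The index $n_+$ is additive over $M$-orthogonal direct sums.
- Passing to a subspace of codimension $c$ lowers $n_+$ by at most $c$.
- A subspace on which the form is nondegenerate is complementary to its $M$-orthogonal complement.

**Lemma 1.** *If $\mathcal P$ is a maximal positive subspace of $\mathbb R^n$, then $\dim M\mathcal P=\dim\mathcal P$. Any orthonormal basis $Y$ of $M\mathcal P$ satisfies $\|A-AYY^T\|_2\le\lambda$.*

*Proof.* Positivity makes $M$ injective on $\mathcal P$. Let $z\perp M\mathcal P$. If $z^TMz>0$, then $\mathcal P\oplus\operatorname{span}(z)$ is a larger positive subspace, a contradiction. Hence $\|Az\|\le\lambda\|z\|$. ∎

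**Lemma 2.** *Let each node $v$ carry a subspace $\mathcal Z_v$ containing those of its children, such that $z$ and $Az$ are supported in $v$ for all $z\in\mathcal Z_v$. Suppose that for some $c\ge1$,*

$$
\dim\mathcal Z_v\le\dim\mathcal Z_u+\dim\mathcal Z_{u'}+c\max(r_u,r_{u'})
$$

*whenever $v$ has children $u,u'$. Then the root space has an orthonormal basis $Y$ for which each row of $Y$ and of $AY$ has at most $ch$ nonzeros.*

*Proof.* The spaces of two siblings have disjoint supports, so they are orthogonal. Working upward, extend the union of their orthonormal bases to an orthonormal basis of $\mathcal Z_v$. This adds at most $c\max(r_u,r_{u'})$ vectors at an internal node, and at most $|J_v|$ at a leaf. A given row or column index belongs only to the nodes of one root-to-leaf path. Summing along that path gives the bound. ∎

Let $D_u$ and $F_u$ be the coordinate projectors onto $I_u$ and $J_u$, and put

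$$
\Delta_u=D_uA-AF_u .
$$

This matrix consists of the two coupling blocks, up to sign, so it has rank $r_u$. Consider the conditions

$$
\Delta_ux=0,\qquad \Delta_u^TAx=0,\qquad \Delta_uA^TAx=0, \tag{3}
$$

which have total rank at most $3r_u$. They imply, in turn,

$$
AF_ux=D_uAx,\qquad A^TAF_ux=F_uA^TAx,\qquad AA^TAF_ux=D_uAA^TAx. \tag{4}
$$

Thus (3) makes $F_ux$ interior to $u$ and gives $MF_ux=F_uMx$. If $x$ is also interior to the parent of $u$, then $x-F_ux$ is interior to the sibling of $u$.

## B Proofs of Theorems

### Proof of Theorem 1

First assume $\sigma_k(A)>\lambda=\sigma_{k+1}(A)$, and run Algorithm 1.

*Row selection.* Suppose $\lambda>0$. Inserting a row multiplies the determinant in (1) by that row's squared distance from $\mathcal V$. All these squared distances are therefore at most $\tau$. The set $\Gamma$ is nonempty, since otherwise $\|A\|_F^2\le m\tau=\lambda^2$. Hence

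$$
\|Az\|^2\le(m-|\Gamma|)\,\tau\|z\|^2<\lambda^2\|z\|^2\qquad(0\ne z\perp\mathcal V). \tag{5}
$$

Deleting row $i$ multiplies the determinant by $((A_\Gamma A_\Gamma^T)^{-1})_{ii}$, which is therefore at most $1/\tau$. Taking the trace gives $\sigma_{\min}^2(A_\Gamma)\ge\tau/|\Gamma|\ge\tau/n$. So

$$
\|Az\|^2\ge\frac{\lambda^2}{mn}\|z\|^2\qquad(z\in\mathcal V). \tag{6}
$$

Inequality (6) is trivial when $\lambda=0$.

*Sparsity.* Let $v$ have children $u,u'$. The spaces $\mathcal K_u$ and $\mathcal K_{u'}$ lie in $\mathcal K_v$ and are $M$-orthogonal. Thus $\mathcal P_u\oplus\mathcal P_{u'}$ is positive, and the extension step is well defined.

For $x\in\mathcal K_v$, write $Mx=A^Tc$ with $c$ supported on $\Gamma$. The vector $c$ is unique and depends linearly on $x$. Impose (3) together with $\Delta_u^Tc=0$. Then

$$
MF_ux=F_uA^Tc=A^TD_uc\in\mathcal V .
$$

With (4), this shows that $F_ux\in\mathcal K_u$ and $x-F_ux\in\mathcal K_{u'}$. So $\mathcal K_u\oplus\mathcal K_{u'}$ has codimension at most $4r_u$ in $\mathcal K_v$, and

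$$
\dim\mathcal P_v=n_+(\mathcal K_v)\le\dim\mathcal P_u+\dim\mathcal P_{u'}+4r_u .
$$

If $x$ is interior to $v$, both $Mx$ and $AMx$ are supported in $v$. Lemma 2 therefore applies to $\mathcal Z_v=M\mathcal P_v$, with constant $4$.

*Error.* Every vector is interior to the root, so $\mathcal K_{\rm root}=\{x:Mx\in\mathcal V\}$. For $\lambda=0$ this is $\mathbb R^n$. For $\lambda>0$ it is the $M$-orthogonal complement of $\mathcal V^\perp$, on which $M$ is negative definite by (5). In both cases $n_+(\mathcal K_{\rm root})=n_+(\mathbb R^n)=k$. Lemma 1 gives error at most $\lambda$, and the Eckart–Young theorem gives equality.

*Singular values.* We have $\sigma_j(XY^T)=\sigma_j(X)\le\sigma_j(A)$. Apply Weyl's inequality to $AA^T=XX^T+A(I-YY^T)A^T$ to get

$$
\sigma_j^2(A)\le\sigma_j^2(X)+\lambda^2 .
$$

This is the first lower bound. The columns of $Y$ lie in $\mathcal V$, so (6) gives $\lambda^2\le mn\,\sigma_j^2(X)$ for $j\le k$. Substitution gives the second.

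*Ties.* Suppose $\sigma_k(A)=\sigma_{k+1}(A)$, and let $\rho=\operatorname{rank}A$. For diagonal $W$, the discriminant in $t$ of $t^{\rho-n}\det(tI-WA^TAW)$ is a polynomial in the entries of $W$. It is not identically zero: give $\rho$ independent columns widely separated weights, and give the other columns weight zero.

Hence there are invertible diagonal matrices $W_i\to I$ for which the nonzero singular values of $AW_i$ are distinct. Each $AW_i$ has the same coupling ranks as $A$, so the case already proved supplies orthonormal $Y_i$. Pass to a subsequence along which $Y_i$ converges and the nonzero patterns of $Y_i$ and $AW_iY_i$ are constant. All conclusions pass to the limit. ∎

### Proof of Theorem 2

We combine the usual analysis of subspace iteration (see Gu, 2015) with a rational filter modeled on Newman (1964). If $\sigma_{k+1}(A)=0$, Theorem 1 suffices. Otherwise scale so that $\sigma_{k+1}(A)=1$. Let $G=A^TA$ have eigenvalues $\mu_1\ge\dots\ge\mu_n$.

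*The filter.* Put $L=\lceil\log_2(4/\epsilon)\rceil$, $\nu=\lceil\log_2(n/\epsilon)\rceil$, and

$$
\phi(t)=t\,g(t),\qquad g(t)=\prod_{i=0}^{L}\left(\frac{(1+2^is)^2+1}{(1-2^is)^2+1}\right)^{\nu},\qquad s=\frac{t-1}{t+1}.
$$

Then $g(1/t)=1/g(t)$, and every factor is at least $1$ for $t\ge1$. If $t\ge\sqrt{1+\epsilon}$, then $\epsilon/8\le s<1$. In that case $2^is\in[\frac12,1]$ for some $i\le L$. The corresponding fraction exceeds $2$, so $g(t)\ge n/\epsilon$. It follows that

$$
\frac{\phi(t')}{\phi(t)}\le\frac\epsilon n\cdot\frac{t'}t
\qquad\text{if }0\le t'\le1\le t\text{ and }t\ge(1+\epsilon)t', \tag{7}
$$

because then either $t\ge\sqrt{1+\epsilon}$ or $t'\le1/\sqrt{1+\epsilon}$.

*The subspace.* Write the eigendecomposition as $G=V_1\Lambda_1V_1^T+V_2\Lambda_2V_2^T$, where $\Lambda_1$ holds the first $k$ eigenvalues. Choose $k$ columns $\Omega$ of the identity matrix to maximize $|\det(\Omega^TV_1)|$. By Cramer's rule, the entries of $V_1(\Omega^TV_1)^{-1}$ have modulus at most $1$. Hence $C=V_2^T\Omega(V_1^T\Omega)^{-1}$ has norm at most $n$. Define

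$$
\mathcal Z=\operatorname{range}\big(\phi(G)\Omega\big)=\operatorname{range}(V_1+V_2T),\qquad T=\phi(\Lambda_2)\,C\,\phi(\Lambda_1)^{-1}.
$$

This space has dimension $k$.

*Leading singular values.* Fix $j\le k$. Let $z=V_1a+V_2Ta$, with $a$ supported on the first $j$ indices. Split $z=z_1+z_2$, where $z_2$ is the component on eigenvalues below $\mu_j/(1+\epsilon)$. By (7), the block of $T$ producing $z_2$ has norm at most $\epsilon$. So $\|z_2\|\le\epsilon\|a\|\le\epsilon\|z_1\|$, and

$$
\|Az\|^2\ge\frac{\mu_j}{1+\epsilon}\|z_1\|^2\ge\frac{\mu_j}{(1+\epsilon)^2}\|z\|^2 .
$$

These vectors form a $j$-dimensional subspace of $\mathcal Z$, which proves the first bound.

*Trailing singular values.* Fix $j\le n-k$. Let $x=V_2b-V_1T^Tb$, with $b$ supported on the eigenvalue indices $k+j,\dots,n$. These vectors form a subspace of codimension $j-1$ in $\mathcal Z^\perp$. Let $x_2$ be the component of $x$ on eigenvalues above $(1+\epsilon)\mu_{k+j}$. By (7),

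$$
\|Ax_2\|\le n\max_{i,l}\frac{\phi(\mu_i)\sqrt{\mu_l}}{\phi(\mu_l)}\,\|b\|\le\epsilon\sqrt{\mu_{k+j}}\,\|x\|,
$$

where $i\ge k+j$ and $l\le k$ ranges over the eigenvalues defining $x_2$. Therefore $\|Ax\|^2\le(1+\epsilon+\epsilon^2)\mu_{k+j}\|x\|^2$. The Courant–Fischer theorem gives the second bound. For $j>n-k$ both sides vanish.

*Sparsity.* Write $[F,G]=FG-GF$. The matrix $[F_u,G]=A^T\Delta_u-\Delta_u^TA$ has rank at most $2r_u$. The function $\phi$ is a ratio of polynomials of degree at most $d=2\nu(L+1)+1$, with no pole in $[0,\infty)$.

The rank of a commutator with $F_u$ is subadditive under products and unchanged under inversion. Factoring both polynomials into linear factors over $\mathbb C$ gives $\operatorname{rank}[F_u,\phi(G)]\le4dr_u$.

Let $\mathcal Z_v$ consist of the $z\in\mathcal Z$ for which $z$ and $Az$ are supported in $v$. Write such a vector uniquely as $z=\phi(G)c$ with $c\in\operatorname{range}\Omega$. For a child $u$, impose $[F_u,\phi(G)]c=0$ and $\Delta_uz=0$. Since $\operatorname{range}\Omega$ is a coordinate subspace,

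$$
F_uz=\phi(G)F_uc\in\mathcal Z,\qquad AF_uz=D_uAz .
$$

Thus $z\in\mathcal Z_u\oplus\mathcal Z_{u'}$, and Lemma 2 applies with constant $4d+1$. ∎

### Proof of Theorem 3

For a banded matrix, bisect index intervals, with $I_v=J_v$. Then $r_v\le4w$ and the depth is $\lceil\log_2n\rceil$.

For a grid, bisect boxes cyclically in the coordinate directions. At depth $\ell$, only $O((n/2^\ell)^{1-1/d}+1)$ points are within stencil reach of the boundary of a box. This bounds $r_v$, and the sum over $\ell$ is $O(n^{1-1/d})$.

For a planar matrix we use the theorem of Lipton & Tarjan (1979). A planar graph with $N$ vertices and nonnegative vertex weights has a partition $(H_1,S,H_2)$ such that no edge joins $H_1$ to $H_2$, $|S|\le\sqrt{8N}$, and each $H_i$ has at most two thirds of the weight. Following Frederickson (1987), we apply it to boundaries as well as to regions.

With each cluster $C$, keep a vertex set $W$ that meets every edge leaving $C$. The coupling rank is then at most $|W|$. At the root, $W=\emptyset$. Put $N=|C\cup W|$, and stop if $N<1152$ or $C=\emptyset$. Otherwise separate the graph induced on $C\cup W$. Use unit weights on all its vertices at even depths, and on $W$ alone at odd depths. Set

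$$
C_1=C\cap(H_1\cup S),\qquad C_2=C\cap H_2,\qquad W_i=(W\cap H_i)\cup S .
$$

An edge between $C_1$ and $C_2$ meets $S$. An edge from $C_i$ to the outside of $C$ meets $W$, and if it avoids $S$ it meets $W\cap H_i$. So $W_i$ meets every edge leaving $C_i$.

Since $C_i\cup W_i\subseteq H_i\cup S$, the number $N$ never grows. At even depths it falls to at most $\frac23N+\sqrt{8N}\le\frac34N$. Over two levels, $|W|$ becomes at most $\frac23|W|+2\sqrt{8N}$. Because $\frac23<\sqrt{3/4}$, we obtain $|W|=O((3/4)^{\ell/4}\sqrt{m+n})$ at depth $\ell$. Summing over $\ell$ proves the bound. ∎

### Proof of Theorem 4

Let $\mathcal F_v$ be spanned by the vectors finished at or below $v$. We claim that $\mathbb R^{J_v}=\mathcal F_v\oplus\mathcal C_v$ is an $M$-orthogonal sum, and that the finished vectors are interior to $v$ and mutually $M$-orthogonal. Vectors finished under one child are $M$-orthogonal to everything supported under the other. Steps 3–5 therefore preserve the claim.

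Applying (3) with $u=v$ gives $\dim\mathcal C-\dim\mathcal K\le3r_v$. A vector in $\mathcal K_0$ is $M$-orthogonal to $\mathcal K$, to the children's finished spaces, and to all vectors supported off $J_v$. At most $3r_v$ further conditions make it $M$-orthogonal to $\mathcal C$, and hence place it in $\ker M$. Consequently

$$
\dim\mathcal C_v=(\dim\mathcal C-\dim\mathcal K)+(\dim\mathcal K_0-\dim\mathcal N)\le6r_v .
$$

At the root $r_v=0$, so the finished vectors form an $M$-orthogonal basis of $\mathbb R^n$. The positive ones span a maximal positive subspace. Lemma 1 gives the error and the column count, which is minimal by Eckart–Young. An internal node contributes at most $\dim\mathcal C\le12\max(r_u,r_{u'})$ columns, so Lemma 2 gives the sparsity.

For the cost, let $c=\dim\mathcal C\le|J_v|$. With bounded degrees, the vectors $Ax$, $A^TAx$ and $AA^TAx$ for $x\in\mathcal C$ involve only $O(|J_v|)$ coordinates. The null spaces, the congruence and the changes of basis therefore cost $O(|J_v|c^2)$. Orthogonalizing against the descendants costs $O(|J_v|ch)$. Since $c=O(h)$ and the sum of $|J_v|c$ over all nodes is $O(nh)$, the total is $O(nh^2)$. ∎

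### A Reduction for Theorems 5 and 6

**Lemma 3.** *Let $\|B^{-1}\|_2\le\beta$, with $\beta,q\ge1$, and let $0<\delta\le1$. Define $A$ by (2) with $\theta=\delta/(10q\beta^2)$. Suppose $X,Y$ have at most $k+p$ columns and $\|A-XY^T\|_2\le q\sigma_{k+1}(A)$. Then their last $k$ rows $X_2,Y_2$ satisfy*

$$
B^{-1}=\theta^{-2}X_2Y_2^T+R+E,\qquad \operatorname{rank}R\le p,\qquad\|E\|_2\le\delta .
$$

*Proof.* Replacing the zero block of $A$ by $\theta^2B^{-1}$ gives a matrix of rank $k$. So $\sigma_{k+1}(A)\le\theta^2\beta$. With $\eta=q\theta\beta=\delta/(10\beta)$,

$$
XY^T=\begin{pmatrix}B+\theta E_{11}&\theta(I+E_{12})\\ \theta(I+E_{21})&X_2Y_2^T\end{pmatrix},\qquad\|E_{ij}\|_2\le\eta .
$$

Since $\|\theta E_{11}B^{-1}\|_2\le\eta\le\frac1{10}$, the leading block is invertible. Its Schur complement

$$
X_2Y_2^T-\theta^2\,(I+E_{21})B^{-1}(I+\theta E_{11}B^{-1})^{-1}(I+E_{12})
$$

has rank at most $p$. The matrix multiplying $\theta^2$ differs from $B^{-1}$ in norm by at most $\beta\big(\frac{(1+\eta)^2}{1-\eta}-1\big)\le4\beta\eta\le\delta$. ∎

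The blocks of $A^{-1}$ are $0$, $\theta^{-1}I$, $\theta^{-1}I$ and $-\theta^{-2}B$. With the parameters chosen below, this gives the polynomial condition numbers claimed in Section 5.

### Proof of Theorem 5

Let $B$ have $1$ on the diagonal and $-1$ on the subdiagonal. Then $B^{-1}$ is the lower triangular matrix of ones. Take $\beta=k$ and $\delta=\frac14$. Move rows $i$ and $k+i$ of $A$ to positions $2i-1$ and $2i$. Move columns $i$ and $k+i$ to positions $2i$ and $2i-1$. The result is tridiagonal, and permutations do not affect the statement.

We first prove a perturbed form of the rigidity bound of Pudlák & Vavřín (1991). If $B^{-1}=S+R+E$, with $\operatorname{rank}R\le r$, $1\le r\le k/4$ and $\|E\|_2\le\frac14$, then

$$
\operatorname{nnz}(S)\ge\frac{k^2}{64r}. \tag{8}
$$

Take $4r$ consecutive index intervals of length $t=\lfloor k/(4r)\rfloor\ge k/(8r)$. Independently pick a uniform column from each odd interval and a uniform row from each even interval. The selected submatrix of $B^{-1}$ is the triangular matrix of ones of order $2r$, whose smallest singular value is at least $\frac12$.

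The selected submatrix of $S+R$ is therefore nonsingular. That of $S$ has rank at least $r$, and so at least $r$ nonzeros. Each entry is selected with probability at most $t^{-2}$. Hence $\operatorname{nnz}(S)\ge rt^2$, proving (8).

We now sum over scales, as in Pudlák (1994). Order the column pairs so that $c_j=\operatorname{nnz}(x_j)+\operatorname{nnz}(y_j)$ is nonincreasing, and extend this sequence by zeros. Let $a$ be an integer with $p+1\le2^a\le k/8$. In Lemma 3, absorb the first $2^a$ outer products into $R$. Then (8) with $r=2^{a+1}$ gives

$$
\frac{k^2}{128\cdot2^a}\le\sum_{j>2^a}c_j^2\le\sum_{b\ge a}2^bc_{2^b}^2 .
$$

Taking square roots yields $k/12\le\sum_{b\ge a}2^{(a+b)/2}c_{2^b}$. There are at least $\log_2\frac k{16(p+1)}$ admissible values of $a$. Summing over them,

$$
\frac k{12}\log_2\frac k{16(p+1)}\le4\sum_{b\ge0}2^bc_{2^b}\le8\sum_jc_j .\qquad∎
$$

### Proof of Theorem 6

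*A matrix with no sparse factorization.* For large $w$, we claim there is $Q\in\mathbb R^{w\times w}$ with $\|Q\|_2\le1$ that cannot be written as

$$
Q=UV^T+R+E,\qquad \operatorname{nnz}(U)+\operatorname{nnz}(V)\le\frac{w^2}{40},\quad \operatorname{rank}R\le\frac w{80},\quad\|E\|_2\le\frac1{4w^2}. \tag{9}
$$

Consider the $w^{w^2}$ matrices with entries in $\{1,\dots,w\}/w^2$. All have norm at most $1$. In (9) we can write $UV^T+R=U'V'^T$, with at most $s=\lfloor w^2/20\rfloor$ nonzeros in the two factors. After zero column pairs are deleted, there are at most $s$ columns. So there are at most $(2ws)^s\le w^{3s}$ choices for a set of $s$ positions containing the nonzeros.

Fix these positions. If (9) holds, the quadratics

$$
(U'V'^T)_{ij}-(t+\tfrac12)/w^2\qquad(1\le t<w)
$$

are all nonzero, and their signs determine $Q$. By Warren (1968), $N\ge s$ real polynomials of degree at most $d$ in $s$ variables have at most $(4edN/s)^s$ strict sign patterns. Here that number is at most $w^{3s}$. Thus at most $w^{6s}<w^{w^2}$ of the matrices satisfy (9), which proves the claim.

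*Bidiagonal factors.* Every orthogonal matrix of order $w$ is a product of at most $2w$ layers of disjoint rotations in adjacent coordinates, times a diagonal sign matrix. This is the parallel Givens reduction of Sameh & Kuck (1978). The angles may be taken in $[-\pi/2,\pi/2]$, and

$$
\begin{pmatrix}\cos\alpha&-\sin\alpha\\ \sin\alpha&\cos\alpha\end{pmatrix}
=\begin{pmatrix}1&-\tan\frac\alpha2\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\ \sin\alpha&1\end{pmatrix}
\begin{pmatrix}1&-\tan\frac\alpha2\\0&1\end{pmatrix}.
$$

So each layer is a product of three bidiagonal matrices of norm at most $2$.

Apply this to the SVD of $Q$, absorbing the signs into the diagonal factor. We obtain $Q$ as a product of at most $12w+1$ bidiagonal matrices. Pad with identities to write $Q=G_{L-1}\cdots G_1$, where $L=14w$ and the first and last $w-1$ factors are identities. Every product of consecutive factors has norm at most $16$, since it contains at most two incomplete layers.

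*The planar matrix.* Let $B$ have $L\times L$ blocks of order $w$, with identities on the diagonal and $-G_t$ in position $(t+1,t)$. Draw row $i$ of block $t$ at the point $(i,2t)$, and column $i$ of block $t$ at $(i,2t+1)$. Between consecutive horizontal lines, each edge is vertical or slants by one unit, and all slanted edges lean the same way. Hence no edges cross.

Passing from $B$ to (2) attaches one leaf to each vertex. So $A$ is planar, with degrees at most four.

*The count.* For $t\ge t'$, block $(t,t')$ of $B^{-1}$ is $G_{t-1}\cdots G_{t'}$. Thus $\|B^{-1}\|_2\le16L$, and the $w$ blocks $(L+1-t',t')$ with $1\le t'\le w$ all equal $Q$.

Apply Lemma 3 with $\beta=16L$, $\delta=1/(4w^2)$ and $p=\lfloor w/80\rfloor$, and restrict its conclusion to each of these blocks. Since (9) is impossible, the corresponding rows of $X_2$ and $Y_2$ contain more than $w^2/40$ nonzeros. Different blocks use disjoint rows of each factor, so the total exceeds $w^3/40$. ∎
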